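# Two Bandwidths Suffice: A Short Proof That Combined Kernel Estimators Improve on the Optimal Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kotlyarova, Schafgans and Zinde-Walsh (2011) proved that some linear combination of oversmoothed kernel estimators has a smaller trace of asymptotic mean square error than the estimator at the optimal bandwidth. They assume that the bias has an exact leading term of order $h^{\bar v}$ with $\bar v\le 2$ and that the variance has a standard expansion. For average estimators they compare the terms that depend on the bandwidth. I prove their theorem in a few lines, with the same criterion and assumptions, for every $\bar v>0$. The combination uses two bandwidths, chosen using $\bar v$, and the weights $2$ and $-1$. The only inequality needed is the triangle inequality for standard deviations. When the parametric term of the variance is absent or negligible, the improvement also holds for the exact mean square error in large samples, at each fixed distribution.

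***Keywords:*** Kernel estimation, combined estimator, generalized jackknife, oversmoothing.

JEL Classification: C14.

## 1. Introduction

The bandwidth of a kernel estimator is usually chosen to balance squared bias against variance. This is the best one can do with a single bandwidth and a given kernel. A linear combination of estimators has more freedom, since weights of opposite signs allow the biases to offset each other.

Kotlyarova and Zinde-Walsh (2006) proposed such combinations as a protection against unknown smoothness. Schafgans and Zinde-Walsh (SZW, 2010) argued that for average derivatives a combination can improve even on the optimal bandwidth. Kotlyarova, Schafgans and Zinde-Walsh (KSZW, 2011, Theorem 2) corrected that argument and extended it to general local and average estimators whose bias is of exact order $h^{\bar v}$, $\bar v\le2$. Their criterion is the trace of the asymptotic mean square error, $trAMSE$. The result appears again in KSZW (2016), and KSZW (2021) survey the approach.[^1]

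The proof in KSZW (2011) first finds the weights of least norm that remove the leading bias. It then bounds the variance of the combination, places the bandwidths on a geometric grid, and reduces the claim by two monotonicity arguments to a numerical inequality, which holds for five bandwidths.

In this paper I replace that argument by the observation that cancellation of the bias depends only on the *ratio* of the bandwidths. The ratio and the weights can be fixed first, at a bounded cost in variance. The common scale of the bandwidths is still free, and enlarging it recovers the cost. Under the bias and variance assumptions of KSZW, and for any $\bar v>0$, the estimator

$$2\hat\delta(9h^{opt})-\hat\delta(9\cdot2^{1/\bar v}h^{opt})$$

has a smaller $trAMSE$ than $\hat\delta(h^{opt})$.

Both ingredients have earlier sources. Removing the leading bias with two bandwidths is the generalized jackknife of Schucany and Sommers (1977); see also Härdle (1983) for regression and Powell, Stock and Stoker (1989) for average derivatives. KSZW themselves point to the analogy with the jackknife, and they too control covariances by variances. Enlarging the bandwidth once the leading bias has vanished is the device by which Tsybakov (2009, Section 1.2.4) makes the normalized risk at a fixed density arbitrarily small. What I add is that these two steps alone give the theorem of KSZW in its full generality.

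Section 2 states the assumptions and defines the criterion. Section 3 gives the theorem and compares the two proofs. Section 4 concludes. The proofs are in the Appendix and rely on none of the cited results.

[^1]: I know SZW (2010) and KSZW (2016, 2021) only through their abstracts and, for SZW, the account in KSZW (2011). Comparisons of proofs refer to the 2011 paper.

## 2. Notation and Assumptions

Fix a kernel $K$. Let $\hat\delta(h)=\hat\delta_N(K,h)$ be an estimator of $\delta_0\in R^m$ computed from $N$ observations with bandwidth $h$. It may be a *local* estimator, such as a density or a conditional mean at a point, or an *average* estimator, such as an average derivative. Components are indexed by $i=1,\dots,m$, and $sd$ denotes standard deviation.

The two assumptions are those of KSZW (2011), with $d$ written for their $d(k)$. I keep only the diagonal of the variance matrix and weaken their remainders to $o(1)$.

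**Assumption 1.** *There are $\bar v>0$, $\epsilon_L>0$ and finite $B_i\ne0$ such that, whenever $h=O(N^{-\epsilon})$ with $\epsilon>\epsilon_L$,*

$$E\hat\delta_i(h)-\delta_{0i}=h^{\bar v}\,[B_i+o(1)].$$

**Assumption 2.** *There are $\omega>0$, $d\ge1$ and finite $\sigma_i,\tau_i>0$ such that, whenever $h\to0$ and $N^\omega h^d\to\infty$,*

*(a) for a local estimator,* $\;var\,\hat\delta_i(h)=N^{-\omega}h^{-d}[\sigma_i^2+o(1)]$;

*(b) for an average estimator,* $\;var\,\hat\delta_i(h)=N^{-\omega}h^{-d}[\sigma_i^2+o(1)]+N^{-1}[\tau_i^2+o(1)]$.

Squared bias and the bandwidth dependent part of the variance balance at the rate $N^{-\eta}$, where $\eta=\omega/(2\bar v+d)$. As in KSZW, this rate is understood to be covered by Assumption 1. The optimal constant may differ across components, so the optimal bandwidth is a vector $\mathbf h^{opt}$ with entries $h_i^{opt}=\kappa_iN^{-\eta}$. The values of the $\kappa_i>0$ will not matter. An estimator evaluated at a vector $\mathbf h$ uses the bandwidth $h_i$ for its $i$th component.

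To define the criterion, consider a combination $T(h)=\sum_sa_s\hat\delta(r_sh)$ with fixed $r_s>0$ and $\sum_sa_s=1$. Its bias coefficient is

$$B_i(T)=\lim h^{-\bar v}\,[ET_i(h)-\delta_{0i}],\tag{1}$$

which exists by Assumption 1.

Its variance coefficient $\sigma_i^2(T)$ is the constant that multiplies $N^{-\omega}h^{-d}$ in the variance. This constant can be read off along bandwidths for which no parametric term interferes. Call a bandwidth sequence *nonparametric* if $h\to0$, $N^\omega h^d\to\infty$ and, in case (b), also $N^{\omega-1}h^d\to0$. Such sequences always exist (take $N^\omega h^d=\ln N$), and their constant multiples are again nonparametric. Put

$$\sigma_i(T)=\sup\,\limsup_{N\to\infty}\,(N^\omega h^d)^{1/2}\,sd\,T_i(h),\tag{2}$$

where the supremum is over nonparametric sequences. Whenever $var\,T_i(h)$ has an expansion of the form in Assumption 2, as it does in KSZW, $\sigma_i^2(T)$ is exactly the coefficient of $N^{-\omega}h^{-d}$ in that expansion. The upper limit in (2) saves us from assuming anything about covariances.

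The criterion is

$$trAMSE\,(T(\mathbf h))=\sum_{i=1}^m\left[B_i(T)^2\,h_i^{2\bar v}+\sigma_i^2(T)\,N^{-\omega}h_i^{-d}\right].\tag{3}$$

For $T=\hat\delta$ the coefficients are $B_i$ and $\sigma_i^2$.

For average estimators, (3) leaves out the parametric term. This is the convention of Theorem 2 in KSZW (2011), stated in the paragraph before that theorem and used in its proof. In their covariance expansions the parametric term is $N^{-1}\sum_i\tau_i^2$ for every pair of bandwidths. It is therefore the same for all combinations whose weights sum to one, and restoring it does not change which of two estimators is better.

## 3. Improving on the Optimal Bandwidth

From now on let

$$T(h)=2\hat\delta(h)-\hat\delta(2^{1/\bar v}h).\tag{4}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with any $\bar v>0$. Let $c>1$, and let $h_i=\gamma_ih_i^{opt}$ for constants $\gamma_i\ge c$. Then*

$$trAMSE\,(T(\mathbf h))<9c^{-d}\;trAMSE\,(\hat\delta(\mathbf h^{opt})).\tag{5}$$

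*In particular,*

$$trAMSE\left(2\hat\delta(9\mathbf h^{opt})-\hat\delta(9\cdot2^{1/\bar v}\mathbf h^{opt})\right)<trAMSE\,(\hat\delta(\mathbf h^{opt})).\tag{6}$$

**Proof.** Given in the Appendix. ■

Inequality (6) is Theorem 2 of KSZW (2011) with $S=2$ estimators, weights $(a_1,a_2)=(2,-1)$ and multipliers $(c_1,c_2)=(9,\,9\cdot2^{1/\bar v})$, both greater than one. Their proof uses bandwidths that are common to all components. That version follows from (5) on taking every $h_i$ equal to $9\max_jh_j^{opt}$.

Table 1 sets the two arguments side by side.

Table 1: The two proofs.

| | KSZW (2011) | This paper |
|---|---|---|
| Bandwidths | five | two |
| Weights | solve a constrained minimization | $2$ and $-1$ |
| Variance bound | covariance bound, then Cauchy–Schwarz on the weights | triangle inequality |
| Final step | geometric sums, monotonicity in $d$ and $\bar v$, numerical check | enlarge both bandwidths ninefold |
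| Range proved | $\bar v\le2$ | all $\bar v>0$ |

The difference comes from the choice of grid. KSZW take $c_s=(1+x)^{s/\bar v}$, so that one parameter sets both the spacing and the smallest bandwidth, and the two have to be tuned together. The restriction $\bar v\le 2$, which they remark could be relaxed, enters at that step. In (4) the spacing is fixed and the scale is a separate parameter.

The number of bandwidths cannot be reduced further. A single estimator must have weight one, and it cannot improve on a bandwidth that minimizes (3).

When the parametric term is absent or negligible, the comparison carries over to the exact mean square error.

**Corollary 1.** *In the setting of Theorem 1, suppose that the estimator is local, or that it is an average estimator with $2\bar v\eta<1$. Then*

$$\limsup_{N\to\infty}\frac{E\|T(\mathbf h)-\delta_0\|^2}{E\|\hat\delta(\mathbf h^{opt})-\delta_0\|^2}<9c^{-d}.$$

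**Proof.** Given in the Appendix. ■

For average estimators with $2\bar v\eta\ge1$ the conclusion is, as in KSZW, the comparison of bandwidth dependent terms in Theorem 1.

## 4. Conclusions

Under Assumptions 1 and 2, a jackknife with two oversmoothed bandwidths has a smaller $trAMSE$ than the estimator at the optimal bandwidth, whatever the value of $\bar v$. By (5) the ratio of the bandwidth dependent terms can be made as small as desired.

Like the original theorem, this is an asymptotic statement at a fixed distribution, and the construction uses $\bar v$. The sample size at which the gain appears depends on $c$ and on the remainders in the two assumptions. No uniformity over distributions is claimed; Brown, Low and Zhao (1997) discuss the superefficiency that fixed distribution comparisons allow. The constant $9$ is chosen to keep the proof short and is not a recommendation for finite samples.

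## 5. Appendix

**Proof of Theorem 1.**

Write $r=2^{1/\bar v}>1$ and fix a component $i$. By Assumption 1,

$$B_i(T)=2B_i-r^{\bar v}B_i=0.$$

By the triangle inequality,

$$sd\,T_i(h)\le2\,sd\,\hat\delta_i(h)+sd\,\hat\delta_i(rh).$$

Multiply by $(N^\omega h^d)^{1/2}$ and let $N\to\infty$ along any nonparametric sequence. By Assumption 2 the right side tends to $(2+r^{-d/2})\sigma_i$, so that $\sigma_i(T)\le(2+r^{-d/2})\sigma_i<3\sigma_i$. Since $h_i\ge ch_i^{opt}$,

$$trAMSE\,(T(\mathbf h))=\sum_i\sigma_i^2(T)N^{-\omega}h_i^{-d}<9c^{-d}\sum_i\sigma_i^2N^{-\omega}(h_i^{opt})^{-d}\le9c^{-d}\,trAMSE\,(\hat\delta(\mathbf h^{opt})).$$

This is (5). Taking $\gamma_i=c=9$ and using $d\ge1$ gives (6). ■

**Proof of Corollary 1.**

If $h$ is a constant multiple of $N^{-\eta}$, then both $h^{2\bar v}$ and $N^{-\omega}h^{-d}$ are constant multiples of $N^{-2\bar v\eta}$. Under either hypothesis, $h_i$ and $h_i^{opt}$ are therefore nonparametric sequences. Mean square error is squared bias plus variance, so (1), (2) and the two assumptions give

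$$E\|T(\mathbf h)-\delta_0\|^2\le trAMSE\,(T(\mathbf h))+o(N^{-2\bar v\eta}),$$

$$E\|\hat\delta(\mathbf h^{opt})-\delta_0\|^2=trAMSE\,(\hat\delta(\mathbf h^{opt}))+o(N^{-2\bar v\eta}).$$

Each $trAMSE$ is a constant multiple of $N^{-2\bar v\eta}$, and the second constant is positive. Divide and apply (5). ■
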